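# Distributed Cox Regression with More Sites than Subjects per Site: The Exact Price of Standard Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round algorithm of Zhang, Li and Wang (2023), each of $K$ sites fits a Cox model with $p$ covariates to a subsample of size $r$. It releases the estimate, the Hessian and the middle matrix of the sandwich variance. We determine what these summaries are worth under uniform subsampling when $K$ is much larger than $r$. The usual Hessian-weighted average is then in general dominated by its bias. We give a closed-form correction that asks nothing more of the sites and is asymptotically normal around the true parameter for $K=o(r^3)$. Its variance is $(p+4)/2$ times that of the pooled analysis. We then prove that, once $K/r\to\infty$, no function of the released summaries has a smaller factor in the worst case over Cox models. From the local estimates alone, no finite factor is attainable.

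## 1 Introduction

Survival data held by many institutions are commonly analyzed by fitting a Cox model at each institution and averaging the estimates with Hessian weights. This is the fixed-effect estimator of meta-analysis and the aggregated estimator of Lin and Xi (2011). With a fixed number of sites it loses no efficiency relative to the individual records (Lin and Zeng, 2010). Zhang, Li and Wang (2023) combined it with subsampling. Their algorithm transmits three summaries per site, and their theory takes the number of sites $K$ to be bounded.

When $K$ outgrows the local sample size $r$, local biases of order $1/r$ exceed the standard error of the average (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016; see Lin, 2018, for meta-analysis). The known remedies obtain more information. Debiasing at the sites allows $K$ to reach about $r^2$ in Zhang, Duchi and Wainwright (2013) and Gu and Chen (2022). A bias of order about $r^{-2}$ is obtained by Huang and Huo (2019) with a second round of communication, and by Wang, Zhu and He (2022) for generalized linear models when the center can simulate covariates. Montagnani, Coolen and Jonker (2026) and Zhang (2026) transmit third or higher derivatives, and Tepavčević, Jakovetić and Savić (2026) give the center its own data. None of these options is open to a center that holds only the standard output. The negative results we know concern particular averaging rules or bit budgets, and do not say how much information that output contains.

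In this paper we ask how accurately *any* rule can estimate the regression parameter from the three transmitted summaries. For unweighted local fits and $r\ll K\ll r^3$, the minimax variance is exactly $(p+4)/2$ times the pooled variance. With one covariate, the summaries are thus worth 40% of the records. The rule that attains this value reads the bias off the skewness of the local estimates across sites. Lin and Chu (2018) used a similar skewness as a measure of publication bias. Here it is tied to small-sample bias by the third identity of Bartlett (1953). To our knowledge, both the correction and the lower bound are new.

Section 2 fixes the model and the summaries. Section 3 presents the estimator and the two theorems, and Section 4 evaluates them in an example. Section 5 lists what remains open. The assumptions and all proofs are in the Appendix.

## 2 Model and Notation

At site $k$, a subject with covariates $X\in\mathbb R^p$ has a failure time $T$ with hazard
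$$\lambda_k(t\mid X)=\lambda_{0k}(t)\exp(\beta_0^\top X).$$
The censoring time $C\le\tau$ is independent of $T$ given $X$. We observe $X$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$, and call their joint law $P_k$. The sites are independent and share $\beta_0$. Baseline hazards, covariate laws and censoring laws may differ between sites.

Site $k$ analyzes $r_k$ independent observations from $P_k$. These may be all its records, or a uniform subsample drawn without replacement. Omitting $k$, let
$$S^{(j)}(t,\beta)=\frac1r\sum_{i=1}^r I(Y_i\ge t)X_i^{\otimes j}e^{\beta^\top X_i},\qquad \ell(\beta)=\sum_{i=1}^r\Delta_i\{\beta^\top X_i-\log S^{(0)}(Y_i,\beta)\}.$$
With $\bar X=S^{(1)}/S^{(0)}$ and $N_i(t)=\Delta_iI(Y_i\le t)$, put
$$\Psi(\beta)=-\nabla^2\ell(\beta),\qquad \Gamma(\beta)=\sum_{i=1}^r\Big[\int_0^\tau\{X_i-\bar X(t,\beta)\}\,d\hat M_i(t,\beta)\Big]^{\otimes2},$$
where
$$d\hat M_i(t,\beta)=dN_i(t)-I(Y_i\ge t)e^{\beta^\top X_i}\frac{\sum_jdN_j(t)}{rS^{(0)}(t,\beta)}.$$
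Let $\breve\beta_k$ maximize $\ell$ over a compact convex set $\Theta$, and let $\breve\Psi_k$ and $\breve\Gamma_k$ be the two matrices evaluated at $\breve\beta_k$. The center receives the triples $(\breve\beta_k,\breve\Psi_k,\breve\Gamma_k)$.

These are the summaries of Zhang, Li and Wang (2023) with uniform probabilities, up to three conventions. We sample without replacement, omit their finite-population term, and compute the residuals from the subsample itself rather than from a pilot. Their distributed subsample estimator is
$$\breve\beta_{\rm DSE}=J^{-1}\sum_{k=1}^K\breve\Psi_k\breve\beta_k,\qquad J=\sum_{k=1}^K\breve\Psi_k .$$

Let $e_k(t)$ be the limit of $\bar X(t,\beta_0)$ at site $k$, and write $\tilde X=X-e_k(Y)$. Define
$$\Sigma_k=E_k(\Delta\tilde X\tilde X^\top),\qquad b_k=\tfrac12E_k(\Delta\,\tilde X\,\tilde X^\top\Sigma_k^{-1}\tilde X).$$
The matrix $J$ estimates $\sum_kr_k\Sigma_k$, the information in the pooled partial likelihood stratified by site. When the sites share one law, this is also the unstratified information. Hence $J^{-1}$ is our benchmark variance.

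## 3 Skewness-Corrected Distributed Estimation

### 3.1 Aggregation Algorithm

Put $Z_k=\breve\Psi_k(\breve\beta_k-\beta_0)$, and let $Q_k^0=(\breve\beta_k-\beta_0)^\top Z_k$ be the local Wald statistic. Lemma 2 of the Appendix shows that
$$E(Z_k)=b_k+O(r_k^{-1}),\qquad E(Q_k^0Z_k)=(p+4)\,b_k+O(r_k^{-1}).\tag{3.1}$$
The center does not know $b_k$, but the factor $p+4$ is the same for every Cox model. Thus $(p+4-Q_k^0)Z_k$ is a nearly unbiased estimating function that involves only the summaries. Linearizing it at $\breve\beta_{\rm DSE}$ gives the following procedure.

**Algorithm 1 (Skewness-corrected aggregation).**

- Compute $J$ and $\breve\beta_{\rm DSE}$.
- Compute each site's contribution to Cochran's heterogeneity statistic,
$$Q_k=(\breve\beta_k-\breve\beta_{\rm DSE})^\top\breve\Psi_k(\breve\beta_k-\breve\beta_{\rm DSE}).$$
- Report the estimator
$$\breve\beta_{\rm SC}=\breve\beta_{\rm DSE}-\frac12J^{-1}\sum_{k=1}^KQ_k\breve\Psi_k(\breve\beta_k-\breve\beta_{\rm DSE})\tag{3.2}$$
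with variance estimate $\frac{p+4}2J^{-1}$.

### 3.2 Asymptotic Properties

The dimension $p$ is fixed throughout. In the first theorem the laws $P_k$ and $\beta_0$ may change along the sequence, so the convergence is uniform over models.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $r\le r_k\le c_1r$ for a constant $c_1$. If $K\to\infty$ and $K=o(r^3)$, then*
$$J^{1/2}\Big(\breve\beta_{\rm DSE}-\beta_0-J^{-1}\sum_{k=1}^Kb_k\Big)\xrightarrow{d}N(0,I),$$
$$J^{1/2}(\breve\beta_{\rm SC}-\beta_0)\xrightarrow{d}N\Big(0,\frac{p+4}2I\Big).$$

**Remark 1.** If the average of the $b_k$ stays away from zero, the bias of $\breve\beta_{\rm DSE}$ is of order $(K/r)^{1/2}$ standard errors. That estimator is efficient for $K=o(r)$ and should then be preferred. For $K/r\to\infty$, the coverage of its Wald region tends to zero.

The next theorem shows that the factor $(p+4)/2$ is forced by the summaries. This holds even if all sites share one law and the center also uses the $\breve\Gamma_k$.

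**Theorem 2.** *Let $0$ be interior to $\Theta$. Fix a unit vector $u\in\mathbb R^p$ and $\eta>0$. There are a constant $A$ and a smooth finite-dimensional family of Cox models $P_\theta$, with regression parameter $\beta_\theta$, for which the following holds. The family satisfies Assumptions 1–3, and $\Sigma=I$ at $\theta=0$. Suppose every site has $r$ observations from $P_\theta$, with $r\to\infty$ and $K/r\to\infty$. Then every estimator $\tilde\beta$ based on $(\breve\beta_k,\breve\Psi_k,\breve\Gamma_k)_{k\le K}$ satisfies*
$$\liminf\ \sup_{\|\theta\|\le A\sqrt{r/K}}E_\theta\min\big[Kr\{u^\top(\tilde\beta-\beta_\theta)\}^2,\,A\big]\ \ge\ \frac{p+4}2-\eta.\tag{3.3}$$
*For estimators based on $(\breve\beta_k)_{k\le K}$ alone, the family and $A$ can be chosen so that the left side is at least $1/\eta$.*

**Remark 2.** The loss in (3.3) is bounded. By Theorem 1, the limiting risk of $\breve\beta_{\rm SC}$ is therefore at most $(p+4)/2$ for every such family when $K=o(r^3)$. So $(p+4)/2$ is the exact minimax constant for each linear contrast throughout the range $r\ll K\ll r^3$.

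**Remark 3.** Suppose each site could append a bounded plug-in estimate of $b_k$. Its bias is $O(1/r)$ by Lemma 1, so subtracting it in the first display of Theorem 1 would restore the factor 1. This is the familiar local debiasing. Theorem 2 gives the cost of not having that vector.

## 4 Numerical Illustration

Consider one binary exposure with prevalence $0.1$, with $\beta_0=0$ and censoring independent of exposure. Let $d$ be the expected number of failures per site. Then $b_k=0.4$ and $J\approx0.09Kd$, so $\breve\beta_{\rm DSE}$ is off by $\frac43(K/d)^{1/2}$ standard errors. Table 1 is computed from the limit laws in Theorem 1, not by simulation.

**Table 1.** Limiting mean squared error (MSE) relative to the pooled analysis, and coverage probability (CP) of the 95% interval.

| $K/d$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| DSE: MSE | 1.18 | 1.89 | 2.78 | 4.56 | 9.89 |
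| DSE: CP | 0.93 | 0.84 | 0.73 | 0.53 | 0.15 |
| SC: MSE | 2.50 | 2.50 | 2.50 | 2.50 | 2.50 |
| SC: CP | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 |

In this example the correction lowers the MSE once $K>27d/32$. What matters is the number of failures per site, which can be far smaller than $r$.

## 5 Concluding Remarks

With few sites, standard Cox summaries are asymptotically as informative as the records behind them. With $r\ll K\ll r^3$ sites they still support inference at the pooled rate, but the best worst-case efficiency is $2/(p+4)$. The estimator (3.2) attains it.

Several questions are left open. First, our results concern unweighted local fits. The outcome-dependent optimal weights in Zhang, Li and Wang (2023) do not produce a likelihood, so our proof of (3.1) does not apply to them. Second, Theorem 2 holds for every $K\gg r$, but we have not shown whether the pooled rate is attainable for $K\gg r^3$. Third, the correction is cubic in the local errors and relies on a common $\beta_0$. It will be sensitive to outlying sites, and a robust version would be useful.

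## Appendix

The following conditions hold at every site, for one constant $c>0$.

**Assumption 1.** $\|X\|\le1/c$ and $P_k(Y=\tau)\ge c$.

**Assumption 2.** $\Sigma_k\ge cI$.

**Assumption 3.** $\Theta$ contains the ball of radius $c$ around $\beta_0$.

We work at one site and drop $k$. Write $\epsilon=r^{-1/2}$ and $\mathbb G=\sqrt r(\mathbb P-P)$, where $\mathbb P$ is the empirical law. A variable is $O_*(\epsilon^n)$ if its $L^q$ norm is $O(\epsilon^n)$ for every finite $q$. An event is *overwhelming* if its complement has probability $O(r^{-n})$ for every $n$. Superscripts $a,\dots,f$ denote coordinates, repeated ones are summed, and square brackets denote contraction of a tensor with vectors.

Call a statistic $F$ *expandable* if, for every $n$,
$$F=h_0+\sum_{j=1}^{n-1}\epsilon^j\int h_j\,d\mathbb G^{\otimes j}+O_*(\epsilon^n).\tag{A.1}$$
Here the kernels $h_j$ are bounded, free of $r$, and centered under $P$ in each argument. The kernel $h_1$ is the influence function.

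**Lemma 1.** *The estimator $\breve\beta$ is expandable. So are all $\beta$-derivatives of $\ell/r$ and $\Gamma/r$, evaluated at $\beta_0$ or at $\breve\beta$, and all polynomials in these statistics. Their means have asymptotic expansions in integer powers of $1/r$. All bounds are uniform under Assumptions 1–3.*

**Proof.** Let $h$ be a centered kernel, and let $\tilde P$ be any complex measure of total mass one. Grouping equal indices shows that the integral of $\int h\,d\mathbb G^{\otimes j}$ against $\tilde P^{\otimes r}$ equals
$$\epsilon^j\sum_\Pi r(r-1)\cdots(r-|\Pi|+1)\int h_\Pi\,d\tilde P^{\otimes|\Pi|}.\tag{A.2}$$
The sum is over partitions $\Pi$ of $\{1,\dots,j\}$, and $h_\Pi$ identifies the arguments within each block. For $\tilde P=P$, partitions with a singleton contribute zero. Hence $E\int h\,d\mathbb G^{\otimes j}=O(1)$, and $\epsilon^j$ times this mean is a polynomial in $1/r$. Applying this to tensor powers of $h$ gives $\int h\,d\mathbb G^{\otimes j}=O_*(1)$.

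This proves the assertion about means, and closure under sums and products. Taylor's formula gives closure under functions that are smooth near the limits $h_0$. Values off an overwhelming event do not matter if they are bounded by a power of $r$.

On an overwhelming event, $S^{(0)}$ is bounded below. A derivative of $\ell/r$ or $\Gamma/r$ at $\beta_0$ is an average over at most three subjects. The summand is bounded, and is smooth in the values of $S^{(j)}(\cdot,\beta_0)$ at their follow-up times. The maximal inequality for the class of half-lines gives $\sup_t\|S^{(j)}-ES^{(j)}\|=O_*(\epsilon)$. Expanding in these differences and substituting $\mathbb P=P+\epsilon\mathbb G$ yields (A.1).

All derivatives of $\ell/r$ are bounded, $\nabla\ell(\beta_0)/r=O_*(\epsilon)$, and $\Psi(\beta_0)/r=\Sigma+O_*(\epsilon)$. By concavity, $\breve\beta-\beta_0=O_*(\epsilon)$, and $\breve\beta$ solves the score equation on an overwhelming event. It is therefore within $O_*(\epsilon^{n+1})$ of the nearby root of the degree-$n$ Taylor polynomial of the score. That root is a smooth function of the Taylor coefficients, so $\breve\beta$ is expandable. A Taylor expansion in $\beta$ handles the statistics evaluated at $\breve\beta$. ∎

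For statistics of the form $\sqrt r(F-h_0)$, write $\langle\cdot,\cdot\rangle$ for the limiting covariance and $\langle\cdot,\cdot,\cdot\rangle$ for the limit of $\sqrt r$ times the third cumulant. These limits exist by Lemma 1. All joint moments converge to Gaussian moments, so
$$\operatorname{cum}(F_1F_2,F_3,F_4)\to\langle F_1,F_3\rangle\langle F_2,F_4\rangle+\langle F_1,F_4\rangle\langle F_2,F_3\rangle.\tag{A.3}$$

**Lemma 2.** *The relations (3.1) hold uniformly under Assumptions 1–3.*

**Proof.** By Lemma 1, it suffices to find the limits of $E(Z)$ and $E(Q^0Z)$ for fixed $P$. After a linear change of covariates, $\Sigma=I$. Put
$$U=\epsilon\nabla\ell(\beta_0),\quad V=\sqrt r\{\Psi(\beta_0)/r-I\},\quad z=\sqrt r(\breve\beta-\beta_0),\quad \nu=E(\Delta\tilde X^{\otimes3}).$$
The tensor $\nu$ is the limit of $\nabla\Psi(\beta_0)/r$, and $b^a=\nu^{abb}/2$.

The ratio $e^{\ell(\beta)-\ell(\beta_0)}$ is the product, over failures, of the factors
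$$x_i(t)=e^{(\beta-\beta_0)^\top X_i}S^{(0)}(t,\beta_0)/S^{(0)}(t,\beta).$$
Since $\sum_i\{x_i(t)-1\}I(Y_i\ge t)e^{\beta_0^\top X_i}=0$, the running product is a bounded martingale. Thus $Ee^{\ell(\beta)-\ell(\beta_0)}=1$. Differentiating once and three times gives Bartlett's identities
$$EU=0,\qquad\langle U^a,U^b,U^c\rangle=\nu^{abc}+\langle V^{ab},U^c\rangle+\langle V^{ac},U^b\rangle+\langle V^{bc},U^a\rangle.\tag{A.4}$$

Expanding the score equation and the Hessian, we have, up to $O_*(\epsilon^2)$,
$$z=U-\epsilon\big(VU+\tfrac12\nu[U,U]\big),\qquad\breve\Psi/r=I+\epsilon(V+\nu[U]).\tag{A.5}$$
To the same order, $\epsilon Z=U+\frac\epsilon2\nu[U,U]$ and $Q^0=\|U\|^2-\epsilon U^\top VU$. Hence $EZ^a\to\nu^{abb}/2$, and
$$E(Q^0Z^a)\to\langle U^a,U^b,U^b\rangle-\langle V^{bb},U^a\rangle-2\langle V^{ab},U^b\rangle+\frac{p+2}2\nu^{abb}.$$
By (A.4), the right side equals $\frac{p+4}2\nu^{abb}$. ∎

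**Proof of Theorem 1.** Let $\delta=\breve\beta_{\rm DSE}-\beta_0=J^{-1}\sum_kZ_k$. Lemmas 1 and 2 give $J=\sum_kr_k\Sigma_k+o_P(Kr)$ and $\|\delta\|=O_P\{(Kr)^{-1/2}+r^{-1}\}$. The sum in (3.2) equals
$$\sum_kQ_k^0Z_k-\sum_k(Q_k^0\breve\Psi_k+2Z_kZ_k^\top)\delta+\sum_k\{(\delta^\top\breve\Psi_k\delta)Z_k+2(Z_k^\top\delta)\breve\Psi_k\delta\}-\sum_k(\delta^\top\breve\Psi_k\delta)\breve\Psi_k\delta .$$
The mean of $Q_k^0\breve\Psi_k+2Z_kZ_k^\top-(p+2)\breve\Psi_k$ is $o(r)$, and hence $O(1)$ by Lemma 1. Its standard deviation is $O(r)$. Likewise, $\breve\Psi_k\otimes Z_k$ has mean $O(r)$ and standard deviation $O(r^{3/2})$. By independence, the display differs from $\sum_k(Q_k^0-p-2)Z_k$ by
$$O_P\big\{(K+K^{1/2}r)\|\delta\|+(Kr+K^{1/2}r^{3/2})\|\delta\|^2+Kr^2\|\delta\|^3\big\}.$$
Divided by $(Kr)^{1/2}$, this is $O_P\{K^{-1/2}+r^{-1/2}+(K/r^3)^{1/2}\}=o_P(1)$. Therefore
$$J(\breve\beta_{\rm SC}-\beta_0)=\frac12\sum_k(p+4-Q_k^0)Z_k+o_P\{(Kr)^{1/2}\}.$$

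By Lemma 2, the sum has mean $O(K/r)=o\{(Kr)^{1/2}\}$. For $G\sim N(0,I_p)$,
$$\tfrac14E\{(p+4-\|G\|^2)^2GG^\top\}=\tfrac14E(p+4-\chi^2_{p+2})^2\,I=\tfrac{p+4}2I.$$
So $\frac12(p+4-Q_k^0)Z_k$ has covariance $\frac{p+4}2r_k\{\Sigma_k+o(1)\}$, uniformly in $k$. Its fourth moment is $O(r^2)$. Lyapunov's theorem gives the second assertion. The same argument for $\sum_k(Z_k-b_k)$ gives the first. ∎

For Theorem 2 we need the Fisher information in one site's message. Let $P_\theta$, for $\theta$ near $0$, be Cox models for $(X,C,Y,\Delta)$ that satisfy Assumptions 1–3, with $\beta_\theta$ smooth. Let $m$ be either $(\breve\beta,\breve\Psi/r,\breve\Gamma/r)$ or $\breve\beta$, with symmetric matrices written in orthonormal coordinates. We impose three conditions.

1. The ratio $dP_\theta/dP_0$ is bounded away from zero and has bounded derivatives of all orders in $(\theta,x)$.
2. Under $P_0$, the density of $X$ given $(C,Y,\Delta)$ is bounded below on a fixed cube.
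3. Under $P_0$, no nontrivial linear combination of the coordinates of the influence function of $m$ is almost surely constant in $x$ on that cube.

Let $\mu_\theta$ be the limit of $m$ and put $W=\sqrt r(m-\mu_\theta)$. Define
$$\kappa_1=\lim\sqrt r\,EW,\qquad\Omega=\langle W,W\rangle,\qquad\kappa_3=\langle W,W,W\rangle.$$
The kernels in Lemma 1 arise from finitely many smooth operations and $P_\theta$-integrals. They are therefore smooth in $\theta$, and so are $\mu,\kappa_1,\Omega,\kappa_3$. By conditions 2 and 3, $\Omega$ is positive definite near $0$. Let $\|\cdot\|_\Omega$ be the Euclidean norm of a tensor after $\Omega^{-1/2}$ is applied to each index.

**Lemma 3.** *Let a dot denote the derivative at a point $\theta_r$ near $0$, in a bounded direction that may depend on $r$. If $\dot\mu=O(1/r)$ and $\dot\Omega=O(1/r)$, then the Fisher information $\mathcal I$ of $m$ in that direction satisfies*
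$$r\,\mathcal I\le\|r\dot\mu+\dot\kappa_1\|_\Omega^2+\tfrac16\|\dot\kappa_3\|_\Omega^2+o(1).$$

**Proof.** Let $S$ be the score of the $r$ observations, so that $\mathcal I=E\{E(S\mid W)^2\}$. We combine an Edgeworth expansion, as in Bhattacharya and Ghosh (1978), with the splitting and integration-by-parts method of Bally and Caramellino (2016).

*Step 1: small frequencies.* For $l=0,1$, every $n$ and $\|\xi\|\le r^{1/7}$, we claim that
$$E\{(\epsilon S)^le^{i\xi^\top W}\}=e^{-\xi^\top\Omega\xi/2}\sum_{j<n}\epsilon^jp_{lj}(\xi)+O\{\epsilon^n(1+\|\xi\|)^{c_n}\}.\tag{A.6}$$
Here the $p_{lj}$ are polynomials with coefficients smooth in $\theta$, and the error is uniform in $\theta$.

To see this, let $W_1=\int h_1\,d\mathbb G$ and expand $e^{i\xi^\top(W-W_1)}$ by Taylor's formula and (A.1). This leaves finitely many terms $E\{e^{i\xi^\top W_1}\int h\,d\mathbb G^{\otimes j}\}$ with $h$ centered. Put $\varphi=Ee^{i\epsilon\xi^\top h_1}$. Each term equals $\varphi^r$ times (A.2), with $d\tilde P=e^{i\epsilon\xi^\top h_1}dP_\theta/\varphi$. If $\Pi$ has $n_1$ singletons, its integral is analytic in $\epsilon\xi$ and vanishes to order $n_1$ at zero. Since $j+n_1\ge2|\Pi|$, no negative power of $\epsilon$ occurs. Expanding these integrals and $r\log\varphi$ proves (A.6). The first two terms are
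$$p_{00}=1,\qquad p_{01}=i\xi^\top\kappa_1+\tfrac16\kappa_3[i\xi,i\xi,i\xi].$$

For $\varphi_W=Ee^{i\xi^\top W}$ we have exactly
$$E(Se^{i\xi^\top W})=\dot\varphi_W+i\sqrt r\,\xi^\top\dot\mu\,\varphi_W.$$
So, for fixed $\xi$, each partial derivative of $\varphi_W$ in $\theta$ has a uniform expansion in powers of $\epsilon$ with continuous coefficients. Integrating in $\theta$ shows that it is the termwise derivative of the expansion of $\varphi_W$. By the hypotheses on $\dot\mu$ and $\dot\Omega$, the main term of $E(Se^{i\xi^\top W})$ is thus
$$e^{-\xi^\top\Omega\xi/2}\Big\{\epsilon\Big(i\xi^\top(r\dot\mu+\dot\kappa_1)+\tfrac16\dot\kappa_3[i\xi,i\xi,i\xi]\Big)+\epsilon^2p(\xi)\Big\},\tag{A.7}$$
where $p(\xi)$ is a polynomial of bounded degree with bounded coefficients.

*Step 2: large frequencies.* By conditions 1 and 2, we can generate the sample as follows. Each subject is marked independently with a fixed positive probability. A marked subject has $X_i$ uniform on the cube, independently of everything else. Write this $X_i$ as an affine function of $\Phi(G_i)$, with $G_i$ standard normal and $\Phi$ applied to each coordinate. Condition on everything except the $G_i$.

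Consider the region where a fixed positive fraction of subjects is at risk at $\tau$, and where $\nabla\ell(\beta_\theta)/r$ and $\Psi(\beta_\theta)/r$ are close to their limits. There, any partial derivative of $m$ in the $G_i$ that involves $j$ distinct subjects is $O(r^{-j})$. Indeed, this property holds for averages, and is preserved by products, smooth functions, further averaging over subjects and implicit differentiation of the score equation. Since $r^j(r^{1/2-j})^2\le1$ for $j\ge1$, every derivative of $W$ of positive order has bounded Hilbert–Schmidt norm. The same holds for $\epsilon S$ and for the Gram matrix $\Xi=\nabla W\nabla W^\top$.

The derivative $r\,\partial m/\partial G_i$ is the $G_i$-gradient of the influence function, with $\mathbb P$ in place of $P_\theta$. By the uniform bounds in the proof of Lemma 1, on an overwhelming event it is within any fixed distance of its population version, for all marked $i$. By condition 3 and Hoeffding's inequality, $\det\Xi$ is then bounded below on an overwhelming event.

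Multiply the indicator of the risk-set condition by smooth cutoffs in $\nabla\ell(\beta_\theta)/r$, $\Psi(\beta_\theta)/r$ and $\det\Xi$. This gives $\chi\in[0,1]$ with bounded derivatives, equal to 1 on an overwhelming event, and supported where all these bounds hold.

For smooth $F$ supported in the support of $\chi$, Gaussian integration by parts gives
$$i\xi^aE(Fe^{i\xi^\top W})=E\big\{e^{i\xi^\top W}\nabla^*\big(F(\Xi^{-1})^{ab}\nabla W^b\big)\big\}.$$
The Gaussian divergence $\nabla^*$ preserves supports. It maps the Sobolev space $\mathbb D^{n+1,2}$ into $\mathbb D^{n,2}$ with a norm bounded independently of the dimension (Nualart, 2006, Section 1.5). Iterating, we obtain
$$|E\{\chi(\epsilon S)^le^{i\xi^\top W}\}|=O(\|\xi\|^{-n})\quad\text{for every }n\text{ and }l=0,1.\tag{A.8}$$

*Step 3: inversion.* Let $f_l$ be the density of the measure $E(\chi S^l;\,W\in\cdot)$. Invert its Fourier transform, using (A.6) and (A.7) for $\|\xi\|\le r^{\omega}$ and (A.8) elsewhere, with $\omega=\omega(n)>0$ small. Uniformly on the whole space,
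$$f_0=\phi_\Omega(1+\epsilon q_0)+O(\epsilon^{n-2}),\qquad f_1=\phi_\Omega(\epsilon\mathcal H+\epsilon^2q_1)+O(\epsilon^{n-2}).$$
Here $\phi_\Omega$ is the $N(0,\Omega)$ density, and $q_0,q_1$ are polynomials with bounded coefficients. The function $\mathcal H$ is the sum of the first- and third-degree Hermite polynomials that correspond to (A.7). Their orthogonality gives
$$\int\mathcal H^2\phi_\Omega=\|r\dot\mu+\dot\kappa_1\|^2_\Omega+\tfrac16\|\dot\kappa_3\|_\Omega^2.$$

Let $B=\{w:\|w\|^2\le c_2\log r\}$. By (A.1) and Hoeffding's inequality, $P(W\notin B)=O(r^{-6})$ for large $c_2$. On $B$, the density $\phi_\Omega$ exceeds a fixed negative power of $r$, so the remainders above are negligible for large $n$. Finally, the Cauchy–Schwarz inequality gives
$$\mathcal I\le\int_B\frac{f_1^2}{f_0}+E[S^2\{1-\chi I(W\in B)\}]=\frac1r\Big\{\int\mathcal H^2\phi_\Omega+o(1)\Big\}.\qquad∎$$

**Proof of Theorem 2.** We make the covariates slightly skewed. This shifts the mean of $\breve\beta$ by order $1/r$ and so imitates a change in $\beta$. We arrange that the only other appreciable trace in the message is the skewness of $\breve\beta$.

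*Step 1: the models.* Let $\tau$ be large and let the baseline hazard be 1. Let $C$ be the minimum of $\tau$ and an exponential variable with mean $\tau$. At $\beta=0$, write
$$\rho(t)=P(Y\ge t)=e^{-(1+1/\tau)t},\qquad M(t)=N(t)-\min(Y,t),\qquad M=\Delta-Y.$$
In the base model, $\beta=0$ and $X=\varsigma X_0$, where $\varsigma^2=c_\tau\{1+I(C=\tau)\}$ and $c_\tau$ makes $E(\varsigma^2\Delta)=1$. The vector $X_0$ is independent of $C$. Its law is a mixture of the uniform laws on two centered balls, with covariance $I$. Then $\Sigma=I$ and
$$EX_0^{\otimes4}=L\,\mathbb S,\qquad\mathbb S^{abcd}=I^{ab}I^{cd}+I^{ac}I^{bd}+I^{ad}I^{bc}.$$
The kurtosis parameter $L$ can be made arbitrarily large. We will choose first $\tau$ and then $L$, and keep both fixed as $r\to\infty$.

We perturb the base model by multiplying the density of $X$ given $C$ by a polynomial in $x$ of degree at most five. The Gram matrix of the monomials is invertible. So any small bounded change in the conditional moments of orders 1 to 5 is produced by a unique such polynomial. We keep the moments of orders 1 and 5 equal to zero.

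Put $v_j(t)=E(X^{\otimes j}\mid C\ge t)$. Any small $C^1$ change $a(t)$ in $v_j$ is available for $j=2,3,4$: change $E(X^{\otimes j}\mid C=t)$ by $a(t)-\tau a'(t)$ for $t<\tau$, and by $a(\tau)$ at $\tau$. In the base model, $v_2=\sigma I$ with $\sigma(t)=c_\tau(1+e^{t/\tau-1})$.

Suppose $\beta=0$, $F(0,0)=0$, and $F(\cdot,0)$ is $C^1$. Then
$$E\{X^{\otimes j}F(Y,\Delta)\}=\int_0^\tau\rho\,v_j\,\mathcal AF\,dt,\qquad\mathcal AF=F(t,1)-F(t,0)+\partial_tF(t,0).\tag{A.9}$$
We will use the following values.

| $F$ | $Y$ | $M^2$ | $MY$ | $M^3$ | $Y^2$ | $M^2Y$ | $M^4$ |
|---|---|---|---|---|---|---|---|
| $\mathcal AF$ | $1$ | $1$ | $-t$ | $1-3t$ | $2t$ | $t+t^2$ | $1-4t+6t^2$ |

For a small scalar $s$, set $v_3(t)=s\,g(t)D$, where
$$D^{abc}=-\frac2{p+4}(u^aI^{bc}+u^bI^{ac}+u^cI^{ab}).$$
Here $g$ is the linear function for which $g_0=\int\rho g$ and $g_1=\int t\rho g$ both equal 1.

*Step 2: holding $\mu$ and $\Omega$ fixed.* Let $\beta=0$. Write $\mathcal G_1=\Psi/r$ and $\mathcal G_2=\Gamma/r$, and let $\alpha,\gamma$ range over $\{1,2\}$. We differentiate the defining formulas with respect to $P$, using $E(X\mid C)=0$ and $E(M\mid X,Y\ge t)=-t$. This shows that $\mathcal G_\alpha(0)$ has influence function $\phi_\alpha-\Sigma$, where
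$$\phi_\alpha=XX^\top\psi_\alpha+\int_0^\tau k_\alpha v_2\,dM,\qquad(\psi_1,\psi_2)=(Y,M^2),\qquad(k_1,k_2)=(1,2t).$$
The limits of $\nabla\mathcal G_1(0)$ and $\nabla\mathcal G_2(0)$ are $E(X^{\otimes3}Y)$ and $-2E(X^{\otimes3}MY)$. By (A.9), the limit of $\nabla\mathcal G_\alpha(0)$ is thus $\alpha sD$. Also, $E(XM\otimes\phi_\alpha)=E(X^{\otimes3}M\psi_\alpha)=-\alpha sD$.

Write $W=(z,w_1,w_2)$. When $\Sigma=I$, the influence functions of its parts are $XM$ and $\phi_\alpha-I+\alpha sD[XM]$. Condition 3 follows, because $Y$ and $M^2$ are linearly independent. Moreover, $\langle z,z\rangle=I$, $\langle z,w_\alpha\rangle=0$, and
$$\langle w_\alpha^{bc},w_\gamma^{de}\rangle=E(\phi_\alpha^{bc}\phi_\gamma^{de})-I^{bc}I^{de}-\alpha\gamma s^2D^{bcf}D^{def}.\tag{A.10}$$
We now adjust $v_2$ and $v_4$ to cancel the last term while keeping $\Sigma=\int\rho v_2=I$.

Put $F_\alpha(t)=\int_0^tk_\alpha v_2$. Formula (A.9) and the martingale isometry give
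$$E(\phi_\alpha\otimes\phi_\gamma)=\int_0^\tau\rho\big\{v_4\mathcal A(\psi_\alpha\psi_\gamma)+(k_\alpha+k_\gamma-k_\alpha k_\gamma)v_2\otimes v_2-v_2\otimes F_\gamma-F_\alpha\otimes v_2\big\}dt.\tag{A.11}$$
Let $\mathcal M=\operatorname{span}(I,uu^\top)$. Let $\mathcal V$ be the linear space of tuples
$$\big(A_0,\ (E_{\alpha\gamma}+A_{\alpha\gamma}\otimes I+I\otimes A_{\gamma\alpha})_{\alpha,\gamma}\big),$$
where $A_0,A_{\alpha\gamma}\in\mathcal M$ and the $E_{\alpha\gamma}=E_{\gamma\alpha}$ are fully symmetric 4-tensors. If $v_2$ takes values in $\mathcal M$, then $(\Sigma,(E\phi_\alpha\otimes\phi_\gamma))$ lies in $\mathcal V$. The required change lies in $\mathcal V$ too. Indeed, up to a fully symmetric tensor, $D^{bcf}D^{def}$ is a multiple of $A_*\otimes I+I\otimes A_*$ with $A_*=uu^\top+I/2$.

We claim that the derivative of this tuple with respect to $(v_2,v_4)$, at the base model, is onto $\mathcal V$. The last three functions in the table are linearly independent, so changes in $v_4$ produce arbitrary $E_{\alpha\gamma}$. By (A.11), a change $a(t)\in\mathcal M$ in $v_2$ produces $A_0=\int\rho a$ and $A_{\alpha\gamma}=\int\rho\,n_{\alpha\gamma}a$, where
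$$n_{\alpha\gamma}=(k_\alpha+k_\gamma-k_\alpha k_\gamma)\sigma-\int_0^tk_\gamma\sigma-k_\alpha R,\qquad R(t)=\frac1{\rho(t)}\int_t^\tau\rho\sigma .$$
It remains to show that $1$ and the four $n_{\alpha\gamma}$ are linearly independent.

Suppose $x_0+\sum x_{\alpha\gamma}n_{\alpha\gamma}=0$. The exponential $e^{(1+1/\tau)t}$ occurs only through $R$, where its coefficient is nonzero. Hence $x_{\alpha2}=-x_{\alpha1}$, and the relation becomes
$$x_0+(x_{11}+x_{21})\int_0^t(2y-1)\sigma(y)\,dy+x_{21}(2t-1)^2\sigma(t)=0.$$
Differentiate and divide by $2t-1$ to get $(x_{11}+5x_{21})\sigma+x_{21}(2t-1)\sigma'=0$. At $t=1/2$ this gives $x_{11}+5x_{21}=0$. Since $\sigma'>0$, all coefficients vanish, and the claim follows.

Choose finitely many changes of $(v_2,v_4)$ whose images form a basis of $\mathcal V$. By the inverse function theorem, their coefficients can be chosen as smooth functions of $s^2$, vanishing at $0$, so that $\Sigma=I$ and (A.10) is free of $s$. This defines the law of $(X,C)$ for small $s$. For $\theta=(\beta,s)$, let $T$ given $(X,C)$ have hazard $e^{\beta^\top X}$. Assumptions 1–3 and conditions 1–3 hold near $\theta=0$. Both $\mu$ and $\Omega$ are constant along $\beta=0$.

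*Step 3: the first and third cumulants.* In this step $\beta=0$, and a dot means $\partial_s$ at $s=0$. The map $X\mapsto-X$ sends $\theta$ to $-\theta$ and $(z,w)$ to $(-z,w)$. Hence the blocks of $\dot\kappa_1$ and $\dot\kappa_3$ with an even number of $z$-indices vanish.

In the notation of Lemma 2, $\nu=sg_0D$ and $\langle V,U\rangle=-sg_1D$. By (A.3)–(A.5),
$$\dot\kappa_1(z^a)=(g_1-g_0/2)D^{abb},\qquad\dot\kappa_3(z,z,z)=(3g_1-2g_0)D.\tag{A.12}$$
For $g_0=g_1=1$ these are $D^{abb}/2$ and $D$. We show next that the remaining block, $\dot\kappa_3(z,w,w)$, can be made negligible.

Put
$$V_\alpha=\sqrt r\{\mathcal G_\alpha(0)-I\},\qquad H_\alpha=\sqrt r\{\nabla\mathcal G_\alpha(0)-\alpha sD\},\qquad\tilde V_\alpha=V_\alpha+\alpha sD[U].$$
By (A.5),
$$w_\alpha=\tilde V_\alpha+\epsilon\{H_\alpha[U]-\alpha sD[V_1U]+\text{a fixed quadratic form in }U\}+O_*(\epsilon^2).$$
Since $\langle U,\tilde V_\alpha\rangle=0$, formula (A.3) yields
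$$\kappa_3(z^a,w_\alpha^{bc},w_\gamma^{de})=\langle U^a,\tilde V_\alpha^{bc},\tilde V_\gamma^{de}\rangle+\big\{\langle H_\alpha^{bca}-\alpha sD^{bcf}V_1^{fa},\tilde V_\gamma^{de}\rangle\big\}_{\rm sym}.$$
Here $\{\cdot\}_{\rm sym}$ adds the term with $(\alpha,bc)$ and $(\gamma,de)$ interchanged. The derivative at $s=0$ is the sum of
$$\partial_s\Big(\langle U^a,V_\alpha^{bc},V_\gamma^{de}\rangle+\{\langle H_\alpha^{bca},V_\gamma^{de}\rangle\}_{\rm sym}\Big)\tag{A.13}$$
and
$$\Big\{\gamma D^{def}\Big(\langle U^a,U^f,V_\alpha^{bc}\rangle+\langle H_\alpha^{bca},U^f\rangle-\langle V_1^{fa},V_\alpha^{bc}\rangle\Big)\Big\}_{\rm sym}.\tag{A.14}$$

We need only their dependence on $L$. Given all $(C_i,Y_i,\Delta_i)$, the $X_i$ are independent and centered. The statistics $U$, $\mathcal G_\alpha(0)$ and $\nabla\mathcal G_\alpha(0)$ are homogeneous polynomials in the $X_i$, of degrees 1, 2 and 3. The cumulants in (A.13) have total degree five, so a fourth moment in them is always multiplied by a first moment, which is zero. The adjustments of Step 2 are of order $s^2$. Hence (A.13) does not depend on $L$.

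The cumulants in (A.14) have total degree four. They are affine in $L$, and $L$ enters only when all four factors belong to one subject. Up to $O_*(\epsilon)$, the coefficient of the monomial in $X_i$ alone is:

- $M_i$ in $\sqrt rU$;
- $\psi_{\alpha,i}$ in $\sqrt rV_\alpha$;
- $Y_i$ in $\sqrt rH_1$, and $-2M_iY_i$ in $\sqrt rH_2$.

So the parenthesis in (A.14) equals $LB_\alpha\mathbb S^{abcf}$ plus a term free of $L$, where
$$B_1=E\{\varsigma^4(M^2Y+MY-Y^2)\},\qquad B_2=E\{\varsigma^4(M^4-3M^2Y)\}.$$

As $\tau\to\infty$, $(Y,M)$ tends to $(T,1-T)$ in every $L^q$. The variable $\varsigma$ is independent of $T$ and stays bounded above and below. For standard exponential $T$,
$$ET^2=2,\qquad E\{(1-T)T\}=-1,\qquad E\{(1-T)^2T\}=3,\qquad E(1-T)^4=9.$$
Therefore $B_1\to0$ and $B_2\to0$.

By (A.11), the $w$-block of $\Omega$ is $L\,E(\varsigma^4\psi_\alpha\psi_\gamma)\mathbb S$ plus a term free of $L$. The $2\times2$ matrix here tends to a positive multiple of $\left(\begin{smallmatrix}2&3\\3&9\end{smallmatrix}\right)$, and $\mathbb S\ge2$ as a quadratic form on symmetric matrices. Consequently, for all large $\tau$,
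$$\limsup_{L\to\infty}\|\dot\kappa_3(z,w,w)\|_\Omega\le c_3(|B_1|+|B_2|),$$
with $c_3$ free of $\tau$. Given $\eta'>0$, we can thus fix $\tau$ and then $L$ so that these blocks contribute at most $\eta'$ to $\|\dot\kappa_3\|^2_\Omega/6$.

*Step 4: the information bound.* Consider the path $\theta=(su/r,s)$ for $|s|\le A_1\sqrt{r/K}$, where $A_1\ge1$ is fixed. Its direction is $(u/r,1)$, and $s\to0$ uniformly.

We have $\mu_\theta=(\beta,\Sigma_\theta,\Sigma_\theta)$. By Step 2, $\partial_s\Sigma$ and $\partial_s\Omega$ vanish at $\beta=0$, so on the path they are $O(|s|/r)$. By symmetry, $\partial_\beta\Sigma=0$ at $\theta=0$. Along the path, therefore, $r\dot\mu\to(u,0,0)$ and $\dot\Omega=O(1/r)$. The derivatives of $\kappa_1$ and $\kappa_3$ converge to those found in Step 3.

Now $D^{abb}=-2(p+2)u^a/(p+4)$ and $\|D\|^2=12(p+2)/(p+4)^2$. Lemma 3 and (A.12) give, uniformly on the path,
$$r\,\mathcal I\le\Big(\frac2{p+4}\Big)^2+\frac{2(p+2)}{(p+4)^2}+\eta'+o(1)=\frac2{p+4}+\eta'+o(1).$$

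We use the van Trees inequality with the squared-cosine prior on $[-l,l]$ (Gill and Levit, 1995). It states that any estimator $\tilde s$ based on $K$ independent messages has
$$\sup_{|s|\le l}E(\tilde s-s)^2\ge\big(K\sup_s\mathcal I+\pi^2/l^2\big)^{-1}.$$
Its regularity requirements follow from condition 1. Take $l=A_1\sqrt{r/K}$, and let $\tilde s$ be the projection of $ru^\top\tilde\beta$ onto $[-l,l]$. Then
$$\frac Kr(\tilde s-s)^2\le\min\big[Kr\{u^\top(\tilde\beta-\beta_\theta)\}^2,\,4A_1^2\big].$$
With $A=4A_1^2$, the left side of (3.3) is at least $\{2/(p+4)+\eta'+\pi^2/A_1^2\}^{-1}$. Taking $\eta'$ small and $A_1$ large proves (3.3).

For the last assertion, take $m=\breve\beta$ and leave $v_2$ and $v_4$ unchanged. Then $\Omega=I$ along $\beta=0$, and (A.12) holds for any $g$ and any symmetric $D$. Choose $g$ with $g_0=3$ and $g_1=2$, and rescale $D$ so that $D^{abb}=-2u^a$. Then $\dot\kappa_1=-u$ and $\dot\kappa_3=0$. Lemma 3 gives $r\mathcal I\to0$ on the path. The lower bound becomes $A_1^2/\pi^2$, which exceeds $1/\eta$ for large $A_1$. ∎
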